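\documentclass[12pt]{article}
\usepackage[a4paper,top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Prob}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\M}{\mathcal M}
\newcommand{\Orc}{\mathcal O}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\title{Optimal confidence regions for Reeb graphs\\ below the covering radius}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Confidence regions for Reeb graphs are usually obtained by bounding the covering radius of the sample and applying a stability theorem. For a Lipschitz filter observed at $n$ random points of an unknown $d$-manifold, this locates every vertex to within order $(\log n/n)^{1/d}$. We show that this method loses a power of $n$, and we determine the best possible region. Suppose the filter is known only to be $L$-Lipschitz and the density to be at least $a$. At a smooth filter $f$, what cannot be ruled out at level $\alpha$ is asymptotically the set of Reeb graphs of $L$-Lipschitz functions that agree with $f$ outside a set of volume $\log(1/\alpha)/(an)$. A single region, valid in finite samples for all $L$-Lipschitz filters, rules out everything else up to a second-order error. At a saddle of index $k$, the optimal margins are of order $n^{-2/(2d-k)}$ below and $n^{-2/(d+k)}$ above, and we compute their exact constants. The same results hold for persistence diagrams in every degree. We also give a single-linkage test, valid in any metric space with an $(a,b)$-standard measure, that separates the branches of a smooth filter at resolution $(\log n/n)^{2/(2b-1)}$.
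\end{abstract}

\section{Introduction}

The Reeb graph of a filter $f\colon X\to\R$ has one point for each connected component of each level set of $f$. Its branches and loops are what users of Mapper \cite{SMC07} interpret. One would therefore like to know which of them are supported by a finite sample, and how precisely their endpoints can be located.

The existing answers have two steps. A probabilistic step bounds the covering radius $\delta$ of the sample, and a deterministic stability theorem converts $\delta$ into a distance between topological summaries. Fasy et al.\ \cite{Fas14} used this scheme for persistence diagrams, and Carri\`ere, Michel and Oudot \cite{CMO18} used it for Mapper. Pegoraro, Conforti and Carri\`ere \cite{PCC26} recently carried it out for the interleaving distance: if $f$ is $L$-Lipschitz, the Reeb graph of an intrinsic proximity graph on the sample is within $L\delta$ of the target. On a $d$-dimensional manifold, every vertex is thus located to within order $(\log n/n)^{1/d}$. The size of such regions is the main obstacle to their use, and \cite{PCC26} asks for better calibrations of $\delta$. Since \cite{CMO18} proves a minimax lower bound of order $n^{-1/d}$, it may seem that only a constant and a logarithm remain to be gained.

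This article shows that a power of $n$ can be gained with no stronger assumption on the filter, and determines exactly how much. The covering radius measures the damage that could be done by someone who sees the sample and then chooses the filter. The filter, however, is fixed first. To lengthen a leaf of the Reeb graph, it is enough to hide a small cone between the sample points. To join two branches one has to dig a tunnel, and to separate them one has to build a wall. A fixed tunnel or wall is hit by the sample long before the sample becomes dense at the scale of its thickness.

\paragraph{Contributions.}
We observe $(X_i,f(X_i))$ for $i\le n$. The points $X_i$ are drawn from a density at least $a$ on an unknown closed $d$-manifold of reach at least $\tau$, and $f$ is $L$-Lipschitz. As in \cite{PCC26}, the filter enters only through its sampled values and its modulus of continuity. A region is \emph{honest} if it has coverage $1-\alpha$ throughout this model. Smoothness of $f$ is never used for coverage. It is used only to describe how small a region turns out to be.

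\begin{itemize}
\item We identify the optimal honest region (Theorem~\ref{thm:main}). Let $\Orc_f(v)$ be the set of $L$-Lipschitz functions that agree with $f$ outside a set of volume $v$, and put
\[
v_n=\frac{\log(1/\alpha)}{an}.
\]
For $\sigma<1$, no honest region can exclude a member of $\Orc_f(\sigma v_n)$ with probability tending to one. We construct one honest region that excludes everything except $\Orc_f((1+o(1))v_n)$, up to an error of order $(\log^3n/n)^{2/d}$. It does so at every $C^2$ filter with $\max|\nabla f|<L$, Morse or not. The lower bound holds even when $X$ is known, so not knowing the manifold has no first-order cost.

\item We compute the extent of this region at a Morse filter, with exact constants (Theorems~\ref{thm:shape} and~\ref{thm:margins}). Its members lie within interleaving distance $(1+o(1))L(v_n/\omega_d)^{1/d}$ of the target, where $\omega_d$ is the volume of the unit ball. Far from being round, the region is polynomially thinner in the direction of every branching vertex:
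\begin{center}
\begin{tabular}{|l|c|c|}
\hline
 & Margin below & Margin above\\
\hline
Any vertex, by \cite{PCC26} & $(\log n/n)^{1/d}$ & $(\log n/n)^{1/d}$\\
\hline
Merge of two branches & $n^{-2/(2d-1)}$ & $n^{-2/(d+1)}$\\
Split into two branches & $n^{-2/(d+1)}$ & $n^{-2/(2d-1)}$\\
Bar endpoint of index $0<k<d$ & $n^{-2/(2d-k)}$ & $n^{-2/(d+k)}$\\
\hline
\end{tabular}
\end{center}
No deterministic stability theorem can give margins of order smaller than $n^{-1/d}$ in this table, however well $\delta$ is estimated (Proposition~\ref{prop:barrier}).

\item We give an explicit test for the question that decides significance, namely whether two branches are distinct (Theorem~\ref{thm:gap}). It applies single-linkage clustering to slabs of the sample, as Mapper does, but at a scale much larger than the vertical tolerance. It is valid in any compact metric space with an $(a,b)$-standard measure. For smooth filters its resolution is $(\log n/n)^{2/(2b-1)}$, against $(\log n/n)^{1/b}$ for the covering radius. For an extra logarithmic factor, it needs no knowledge of the reach, the Lipschitz constant or the mass constant.
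\end{itemize}

\paragraph{Related work.}
The closest work is \cite{PCC26}, from which we take the problem and the sampling model. Other approximation results for Reeb graphs and scalar fields \cite{CGOS11,BBMW21,BBS25} are also stated through a single uniform error scale. So is the upper bound of \cite{BCKL10} for persistence diagrams in regression. The lower bounds of \cite{CGLM15,CMO18} concern the worst case over a class, whereas ours hold at each fixed filter. In models with noise, honest intervals and bands for a function cannot adapt to its smoothness \cite{Low97,GW08}. We know of no earlier result that identifies the optimal honest region, or its index-dependent margins, for a filter sampled without noise.

Several of our tools are classical. Calibrating a set by its largest held-out residual is the tolerance bound of Wilks \cite{Wil41}; see also \cite{Vov12}. Local convex hulls come from \cite{ALS13}, and their second-order accuracy for manifolds from Divol \cite{Div21}. The min--max description of critical values is standard in Morse theory. A different trade-off between volume and the Lipschitz condition appears in \cite{CEHM10}. Our lower bounds use the two-point and second-moment methods; the latter is applied to hidden paths in Gaussian noise in \cite{ACHZ08}.

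\paragraph{Outline.}
Section~\ref{sec:background} collects what we need on Reeb graphs, reach and critical values. Section~\ref{sec:volume} is deterministic and describes the sets $\Orc_f(v)$. Section~\ref{sec:regions} constructs the region and proves its optimality. Section~\ref{sec:gap} presents the single-linkage test, and Appendix~\ref{sec:comparison} shows that stability theorems cannot reach our margins.

\section{Background}\label{sec:background}

\subsection{Reeb graphs}

Let $f$ be a continuous function on a compact space $X$. Its \emph{Reeb cosheaf} sends an open interval $I$ to the set $\F_{(X,f)}(I)=\pi_0(f^{-1}(I))$, and inclusions of intervals to the induced maps. For constructible filters, which include Morse functions, this is an equivalent description of the Reeb graph \cite{dSMP16}. We use it for all continuous filters.

Write $I^\eps$ for the interval $I$ enlarged by $\eps$ at both ends. An $\eps$-interleaving of $\F$ and $\mathcal G$ consists of natural maps $\F(I)\to\mathcal G(I^\eps)$ and $\mathcal G(I)\to\F(I^\eps)$ whose two composites are induced by $I\subseteq I^{2\eps}$. The interleaving distance $d_I$ is the infimum of such $\eps$. The definition gives
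\begin{equation}\label{eq:dI}
|\max f-\max g|\le d_I\bigl(\F_{(X,f)},\F_{(X,g)}\bigr)\le\|f-g\|_\infty .
\end{equation}

\subsection{Manifolds of positive reach}

Fix integers $2\le d<m$ and a number $\tau>0$. Let $\M$ be the class of smooth, compact, connected $d$-dimensional submanifolds of $\R^m$ without boundary and with reach at least $\tau$. For $X\in\M$, we write $d_X$ for the geodesic distance, $\vol$ for the Riemannian volume and $\pi_X$ for the nearest-point projection. Lipschitz constants on $X$ refer to $d_X$. We use four standard facts \cite{Fed59,NSW08,LS21}, in which $x,y\in X$.
\begin{itemize}
\item[(R1)] $\dist(y-x,T_xX)\le|y-x|^2/(2\tau)$.
\item[(R2)] $|\exp_x(\xi)-x-\xi|\le|\xi|^2/(2\tau)$ for $\xi\in T_xX$.
\item[(R3)] The map $\pi_X$ is smooth on the open $\tau$-neighbourhood of $X$. At a point at distance $h$ from $X$ with projection $x$, its differential is the orthogonal projection onto $T_xX$ followed by $(\mathrm{id}-S)^{-1}$, for an operator $S$ with $\|S\|\le h/\tau$.
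\item[(R4)] $\vol(X\cap B(x,r))\ge\kappa_d\,r^d$ for $r\le\tau/2$, where $\kappa_d>0$ depends only on $d$.
\end{itemize}

\begin{lem}[Nearby manifolds]\label{lem:nearby}
There are absolute constants $\kappa_0,C_0>0$ with the following property. Let $X,X'\in\M$, and suppose that every point of $X'$ is within $h$ of $X$, where $0<h\le\kappa_0\tau$. Then $\pi_X$ restricts to a diffeomorphism $X'\to X$, and the singular values of its differential are within $C_0h/\tau$ of $1$.
\end{lem}

\begin{proof}
Let $x'\in X'$, let $\xi\in T_{x'}X'$ be a unit vector, and put $\ell=\sqrt{h\tau}$. Set $x=\pi_X(x')$ and $y=\pi_X(\exp_{x'}(\ell\xi))$. By (R2), $|y-x-\ell\xi|\le5h/2\le\ell$. Hence $|y-x|\le2\ell$, and (R1) gives $\dist(y-x,T_xX)\le2h$. It follows that
\begin{equation}\label{eq:angle}
\dist(\xi,T_xX)\le5\sqrt{h/\tau}.
\end{equation}
Together with (R3), this gives the bound on the singular values. The restriction of $\pi_X$ is therefore a local diffeomorphism. It is onto because $X'$ is compact and $X$ is connected.

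Suppose that another point $x''\in X'$ also projects to $x$. The unit vector $u$ in the direction $x''-x'$ is orthogonal to $T_xX$. Since $|x''-x'|\le2h$, (R1) gives $\dist(u,T_{x'}X')\le h/\tau$. By \eqref{eq:angle}, $1\le h/\tau+5\sqrt{h/\tau}$, which is false for small $\kappa_0$.
\end{proof}

\subsection{Heights of critical points}\label{sec:heights}

We call $f\colon X\to\R$ \emph{generic} if it is a smooth Morse function with distinct critical values. A nearby Lipschitz filter may have many additional small features. We now define the height that a given critical point of $f$ has in such a filter.

Let $p$ be a critical point of index $k$ and value $c$. Let $\lambda_1,\dots,\lambda_{d-k}$ be the positive eigenvalues of the Hessian at $p$, and $-\mu_1,\dots,-\mu_k$ the negative ones. The Morse lemma gives coordinates $(y,z)\in\R^{d-k}\times\R^k$, centred at $p$ and isometric at $p$, in which
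\[
f(y,z)=c+Q_+(y)-Q_-(z),\qquad
Q_+(y)=\tfrac12\sum_i\lambda_iy_i^2,\qquad
Q_-(z)=\tfrac12\sum_i\mu_iz_i^2 .
\]
Fix $\gamma>0$ so small that the critical values are more than $10\gamma$ apart and each of these charts contains $\{Q_+\le5\gamma,\ Q_-\le5\gamma\}$. A continuous function $g$ on $X$ is \emph{close} if $\|g-f\|_\infty<\gamma/4$.

Write $g^t=\{g\le t\}$. Homology has coefficients in $\Z/2$, and the barcode of $g$ is that of its sublevel sets, in all degrees. Each critical value of $f$ is an endpoint of exactly one bar of $f$. Let $g$ be close. By the stability theorem \cite{CEH07,CdSGO16}, the bars of $g$ of length greater than $\gamma$, which we call \emph{long}, correspond bijectively to the bars of $f$, with endpoints moved by less than $\gamma/4$.

\begin{definition}
The \emph{height} $h_p(g)$ is the unique endpoint of a long bar of $g$ that lies within $\gamma/4$ of $c$.
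\end{definition}

Stability also gives, for close $g$ and $g'$,
\begin{equation}\label{eq:hlip}
|h_p(g)-h_p(g')|\le\|g-g'\|_\infty .
\end{equation}
The height depends only on the barcode. It is therefore defined for every filtered space homeomorphic to some $(X,g)$ with $g$ close.

Put $X_\pm=f^{c\pm\gamma}$. By Morse theory, $H_*(X_+,X_-)$ is $\Z/2$ in degree $k$ and zero otherwise \cite{Mil63}. If $g$ is close and $|t-c|\le\gamma/2$, then $X_-\subseteq g^t\subseteq X_+$, and inclusion induces
\[
\varphi_t\colon H_k(g^t,X_-)\longrightarrow H_k(X_+,X_-).
\]
For $Q_+(y)\le\gamma/2$ and $Q_-(z)\le\gamma/2$, define the descending and ascending disks
\[
D_y=\{y\}\times\{Q_-\le2\gamma\},\qquad U_z=\{Q_+\le2\gamma\}\times\{z\}.
\]

\begin{lem}[Min--max description]\label{lem:minmax}
Let $g$ be close.
\begin{enumerate}
\item $\varphi_t=0$ for $t<h_p(g)$, and $\varphi_t\ne0$ for $t>h_p(g)$.
\item A relative $k$-cycle of $(X_+,X_-)$ that misses some $U_z$ is zero in homology. For all disks as above,
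\begin{equation}\label{eq:sandwich}
\min_{U_z}g\le h_p(g)\le\max_{D_y}g .
\end{equation}
\item The height of $p$ in $-g$, defined relative to $-f$, is $-h_p(g)$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) If $\varphi_t\ne0$, then $\varphi_{t'}\neq0$ for $t'>t$. Comparison with the sublevel sets of $f$ shows that the change occurs at some $t_*$ with $|t_*-c|<\gamma/4$. Let $\partial\colon H_k(X_+,X_-)\to H_{k-1}(X_-)$ be the connecting map. The connecting map of $(g^t,X_-)$ is $\partial\circ\varphi_t$.

Suppose that $\partial\ne0$. The kernel of $H_{k-1}(X_-)\to H_{k-1}(g^t)$ is the image of $\partial\circ\varphi_t$, so the rank of this map drops at $t_*$. The map $H_{k-1}(g^{c-2\gamma})\to H_{k-1}(X_-)$ is onto, because $f^{c-3\gamma}\subseteq g^{c-2\gamma}\subseteq X_-$. Hence the rank of $H_{k-1}(g^{c-2\gamma})\to H_{k-1}(g^t)$ drops at $t_*$.

Suppose that $\partial=0$. Then $H_k(g^t)\to H_k(g^t,X_-)$ is onto, so $H_k(g^t)\to H_k(X_+)$ has rank $\dim H_k(X_-)+\operatorname{rank}\varphi_t$. The map $H_k(X_+)\to H_k(g^{c+2\gamma})$ is injective, because $g^{c+2\gamma}\subseteq f^{c+3\gamma}$. Hence the rank of $H_k(g^t)\to H_k(g^{c+2\gamma})$ rises at $t_*$.

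In both cases the rank counts only long bars, so $t_*$ is an endpoint of a long bar. Thus $t_*=h_p(g)$.

(2) The disk $U_z$ misses $X_-$, and its boundary misses $X_+$. The intersection number with $U_z$ is therefore a homomorphism $H_k(X_+,X_-)\to\Z/2$. The disk $D_y$ lies in $X_+$, has its boundary in $X_-$, and meets $U_z$ once, transversally. So this homomorphism is an isomorphism and $D_y$ represents the generator. In particular, $\varphi_t=0$ if $g^t$ misses $U_z$, and $\varphi_t\ne0$ if $g^t$ contains $D_y$. Now \eqref{eq:sandwich} follows from (1).

(3) For a Morse function $g$ on a closed manifold, the symmetry theorem of \cite{CEH09} describes the barcode of $-g$. Each finite bar with endpoints $s<t$ is replaced by one with endpoints $-t<-s$, and each infinite bar born at $s$ by one born at $-s$. This proves (3) for Morse functions. The general case follows by uniform approximation and \eqref{eq:hlip}.
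\end{proof}

The vertices of degree other than two in the Reeb graph of $f$ are minima, merges ($k=1$), splits ($k=d-1$) and maxima. At these points the height can be read from the Reeb cosheaf alone. By Lemma~\ref{lem:minmax}(3), it suffices to treat minima and merges.

\begin{lem}[Heights of Reeb vertices]\label{lem:reeb}
Let $g$ be close, and let $e$ be the number of components of $f^{-1}(c-\gamma)$. Let $N(s,t)$ be the cardinality of the image of
\[
\F_{(X,g)}\bigl((c-3\gamma,s)\bigr)\longrightarrow\F_{(X,g)}\bigl((c-4\gamma,t)\bigr).
\]
Then
\[
h_p(g)=
\begin{cases}
\inf\{s>c-\gamma/2: N(s,c+2\gamma)>e\}&\text{if $p$ is a minimum,}\\
\inf\{t>c-\gamma/2: N(c-2\gamma,t)<e\}&\text{if $p$ is a merge.}
\end{cases}
\]
\end{lem}

\begin{proof}
Let $p$ be a minimum and $|s-c|\le\gamma/2$. The map defining $N(s,c+2\gamma)$ factors through the set of components of $\{c-7\gamma/2<f<c+\gamma\}$. These are $e$ cylinders and one disk $W$ around $p$, and they remain distinct in $\{|f-c|<5\gamma\}$. The set $\{c-3\gamma<g<s\}$ meets every cylinder, and it meets $W$ exactly when $s>\min_Wg$. This minimum is attained in $\{Q_+\le\gamma/2\}$, so it equals $h_p(g)$ by \eqref{eq:sandwich}.

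Let $p$ be a merge and $|t-c|\le\gamma/2$. Put
\[
W'=\{c-5\gamma<f\le c-\gamma\},\qquad W''=\{c-7\gamma/2\le f\le c-\gamma\},
\]
and $Y_t=g^t\cap\{f>c-5\gamma\}$. Excise $f^{c-5\gamma}$. Since $p$ is a merge, the resulting connecting map $H_1(X_+,X_-)\to H_0(W')$ is nonzero. Hence two components of $W'$ are joined in $Y_t$ exactly when $\varphi_t\ne0$.

The set $\{c-3\gamma<g<c-2\gamma\}$ lies in $W''$ and meets each of its $e$ components. Also $W''\subseteq Y'_t\coloneqq\{c-4\gamma<g<t\}$. So $N(c-2\gamma,t)<e$ exactly when two components of $W''$ are joined in $Y_t'$. A path in $Y'_t$ lies in $Y_t$. Conversely, for $t'<t$, the gradient retraction $W'\to W''$ pushes a path in $Y_{t'}$ into $Y'_t$. The claim follows from Lemma~\ref{lem:minmax}(1).
\end{proof}

\section{Filters that agree outside a set of small volume}\label{sec:volume}

Fix $L>0$. For $X\in\M$, a filter $f$ on $X$ and $v>0$, set
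\[
\Orc_f(v)\coloneqq\bigl\{g\colon X\to\R\ :\ g\text{ is $L$-Lipschitz and }\vol\{g\ne f\}\le v\bigr\}.
\]
In this section $f$ is generic and $L_0\coloneqq\max|\nabla f|<L$. Let $\omega_j$ be the volume of the unit ball of $\R^j$, with $\omega_0=1$. For a critical point $p$ of index $k$ and value $c$, define
\begin{align*}
V_p^+&=\frac{\omega_k\,k!\,(2\pi)^{(d-k)/2}}{L^k\,\Gamma\bigl(1+\frac{d+k}2\bigr)\sqrt{\lambda_1\cdots\lambda_{d-k}}},
&\eps_p^+(v)&=\Bigl(\frac v{V_p^+}\Bigr)^{\frac2{d+k}},\\[0.4em]
V_p^-&=\frac{\omega_{d-k}\,(d-k)!\,(2\pi)^{k/2}}{L^{d-k}\,\Gamma\bigl(1+\frac{2d-k}2\bigr)\sqrt{\mu_1\cdots\mu_k}},
&\eps_p^-(v)&=\Bigl(\frac v{V_p^-}\Bigr)^{\frac2{2d-k}}.
\end{align*}
Replacing $f$ by $-f$ exchanges the two lines. A beta integral gives
\begin{equation}\label{eq:integral}
\int_{\{Q_+<\eps\}}\omega_k\Bigl(\frac{\eps-Q_+(y)}L\Bigr)^k\,dy=V_p^+\,\eps^{(d+k)/2}.
\end{equation}

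We show that \eqref{eq:integral} is, to first order, the least volume on which $f$ must be changed in order to raise $p$ by $\eps$. The first lemma ensures that the members of $\Orc_f(v)$ are close when $v$ is small.

\begin{lem}[Cones]\label{lem:cone}
If $g$ is $L$-Lipschitz and $\|g-f\|_\infty\ge h$, then
\[
\vol\{g\ne f\}\ge(1-o(1))\,\omega_d\,(h/L)^d
\]
as $h\to0$, uniformly in $g$.
\end{lem}

\begin{proof}
By symmetry, suppose that $g(x)\ge f(x)+h$. Then $g(x')>f(x')$ whenever $L\,d_X(x,x')+f(x')-f(x)<h$. In normal coordinates at $x$, this holds on the set
\[
\bigl\{\xi:\ L_h|\xi|+\langle\nabla f(x),\xi\rangle<h\bigr\},\qquad L_h=L+Ch,
\]
for a constant $C$ independent of $x$. Indeed, $|\xi|\le h/(L-L_0)$ on this set, so the Taylor remainder of $f$ is at most $Ch|\xi|$. In polar coordinates, the Euclidean volume of the set is $\omega_dh^d$ times the average of $(L_h+\langle\nabla f(x),u\rangle)^{-d}$ over unit vectors $u$. By Jensen's inequality, this average is at least $L_h^{-d}$.
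\end{proof}

\begin{lem}[Slicing]\label{lem:slice}
Let $g$ be $L$-Lipschitz with $\|g-f\|_\infty\le\zeta$, and suppose that $\eps=h_p(g)-c$ is positive. Then
\[
\vol\{g\ne f\}\ge(1-o(1))\,V_p^+\eps^{(d+k)/2}
\]
as $\zeta\to0$, uniformly in $g$.
\end{lem}

\begin{proof}
We have $\eps\le\zeta$ by \eqref{eq:hlip}. Fix $y$ with $Q_+(y)<\eps$. By \eqref{eq:sandwich}, the disk $D_y$ contains a point $(y,z_y)$ at which $g\ge c+\eps$. At this point $f\ge c+\eps-\zeta$, so $Q_-(z_y)\le\zeta$. All the points considered below are therefore within $O(\sqrt\zeta)$ of $p$, where the chart changes lengths and volumes by a factor $1+o(1)$. If
\[
|z-z_y|<(1-o(1))\,\frac{\eps-Q_+(y)}L,
\]
the Lipschitz condition gives $g(y,z)>c+Q_+(y)\ge f(y,z)$. So the slice of $\{g\ne f\}$ over $y$ contains a $k$-dimensional ball of this radius. Fubini's theorem and \eqref{eq:integral} finish the proof.
\end{proof}

\begin{lem}[Walls and tunnels]\label{lem:wall}
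As $\eps\to0$, there is a close $L$-Lipschitz function $g$ with $g\ge c+\eps$ on some disk $U_z$, hence with $h_p(g)\ge c+\eps$, such that
\[
\vol\{g\ne f\}\le(1+o(1))\,V_p^+\eps^{(d+k)/2}.
\]
If $k\ge1$, then for every fixed $M$ there are $M$ such functions whose sets $\{g\ne f\}$ are pairwise disjoint.
\end{lem}

\begin{proof}
Take $z_0\in\R^k$ with $|z_0|\le\eps^{3/4}$, and put
\[
\Sigma=U_{z_0}\cap\{f\le c+\eps\},\qquad
g=\max\bigl\{f,\ c+\eps-L\,d_X(\cdot,\Sigma)\bigr\}.
\]
The function $g$ is $L$-Lipschitz and at least $c+\eps$ on $U_{z_0}$. On $\Sigma$ we have $f\ge c-Q_-(z_0)=c-o(\eps)$. So if $g(x)\ne f(x)$, then
\begin{equation}\label{eq:wall}
L\,d_X(x,\Sigma)<c+\eps-f(x)\le\eps+o(\eps)+L_0\,d_X(x,\Sigma).
\end{equation}
Since $L_0<L$, this gives $d_X(x,\Sigma)=O(\eps)$ and $\|g-f\|_\infty=O(\eps)$. In particular, $g$ is close, and $x=(y,z)$ lies within $O(\sqrt\eps)$ of $p$. It follows that
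\[
|z-z_0|\le(1+o(1))\,d_X(x,\Sigma)=O(\eps),\qquad Q_-(z)=O(\eps^{3/2}).
\]
The first inequality in \eqref{eq:wall} now implies
\begin{equation}\label{eq:support}
(1-o(1))\,L\,|z-z_0|<(1+o(1))\,\eps-Q_+(y),
\end{equation}
and \eqref{eq:integral} gives the volume bound.

If $k\ge1$, choose $M$ points $z_0$ at mutual distance at least $\eps^{3/4}/M$. The corresponding sets are disjoint for small $\eps$, because $|z-z_0|=O(\eps)$ on each of them.
\end{proof}

At a merge, $\Sigma$ is a wall of dimension $d-1$ across the saddle. The same construction applied to $-f$ digs a one-dimensional tunnel beneath it.

\begin{thm}[Extent of $\Orc_f(v)$]\label{thm:shape}
As $v\to0$,
\[
\sup_{g\in\Orc_f(v)}d_I\bigl(\F_{(X,g)},\F_{(X,f)}\bigr)\sim\sup_{g\in\Orc_f(v)}\|g-f\|_\infty\sim L\,(v/\omega_d)^{1/d},
\]
and, at every critical point $p$,
\[
\sup_{g\in\Orc_f(v)}h_p(g)-f(p)\sim\eps_p^+(v),\qquad
f(p)-\inf_{g\in\Orc_f(v)}h_p(g)\sim\eps_p^-(v).
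\]
\end{thm}

\begin{proof}
Lemma~\ref{lem:cone} and \eqref{eq:dI} give the upper bounds in the first display. For the lower bounds, apply Lemma~\ref{lem:wall} at the global maximum, where $k=d$ and $V_p^+=\omega_d/L^d$, and use the first inequality in \eqref{eq:dI}. The statement about $\eps_p^+$ follows from Lemmas~\ref{lem:slice} and~\ref{lem:wall}. Applying it to $-f$ and using Lemma~\ref{lem:minmax}(3) gives the statement about $\eps_p^-$.
\end{proof}

\begin{rem}\label{rem:morse}
The functions in Lemma~\ref{lem:wall} can be taken to be smooth Morse functions. Run the construction with $(1-\eps)L$ in place of $L$ and $\eps+\eps^2$ in place of $\eps$. Then mollify $g-f$ at a sufficiently small scale, and make a small generic perturbation near its support. These changes take place in an arbitrarily small neighbourhood of the set \eqref{eq:support}.
\end{rem}

\section{Optimal confidence regions}\label{sec:regions}

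\subsection{Setting}

Fix $a>0$ and $\alpha\in(0,1)$. A pair $(X,f)$ is \emph{admissible} if $X\in\M$ and $f$ is $L$-Lipschitz. The model consists of the triples $(X,f,P)$ in which $(X,f)$ is admissible and $P$ is a probability measure on $X$ with $P\ge a\vol$. The data are
\[
Z_i=(X_i,f(X_i))\in\R^{m+1},\qquad i=1,\dots,n,
\]
where the $X_i$ are independent with law $P$.

A \emph{region} $\mathcal C_n$ assigns a set of admissible pairs to the data. It is \emph{honest} if
\[
\Prob\bigl((X,f)\in\mathcal C_n\bigr)\ge1-\alpha
\]
for every triple in the model. This notion covers all topological summaries at once. The Reeb cosheaves of the members of $\mathcal C_n$ form a confidence region for the Reeb graph. Conversely, we identify a confidence region for the Reeb graph with the set of pairs whose cosheaf it contains. The same applies to barcodes. For competing regions we assume that the events considered below are measurable. For our own region, the proofs exhibit measurable events on which the conclusions hold.

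\subsection{The hold-out region}

For $n\ge4$, put
\[
n_0=\Bigl\lceil\frac n{\log n}\Bigr\rceil,\qquad n'=n-n_0,\qquad
r_n=\Bigl(\frac{\log^3n}n\Bigr)^{1/d},\qquad v_n=\frac{\log(1/\alpha)}{an}.
\]
We use the first $n_0$ observations to predict the graph of $f$. Let $\widehat K\subset\R^{m+1}$ be the union of the convex hulls of the sets $\{Z_i:i\in J\}$, where $J\subseteq\{1,\dots,n_0\}$ and $\{X_i:i\in J\}$ has Euclidean diameter at most $r_n$. The other observations measure the error of the prediction:
\[
\widehat\eta=\max_{i>n_0}\dist(Z_i,\widehat K),\qquad
\widehat T=\bigl\{Z\in\R^{m+1}:\dist(Z,\widehat K)\le\widehat\eta\bigr\}.
\]
The region consists of the pairs whose graph leaves the tube $\widehat T$ only over a set of small volume:
\[
\widehat{\mathcal C}_n\coloneqq\Bigl\{(X',f')\text{ admissible}\ :\ \vol\bigl\{x\in X':(x,f'(x))\notin\widehat T\bigr\}\le v_{n'}\Bigr\}.
\]

\begin{thm}[The optimal honest region]\label{thm:main}
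The region $\widehat{\mathcal C}_n$ is honest for every $n\ge4$. Moreover, the following hold for each triple $(X,f,P)$ in the model.
\begin{enumerate}
\item Suppose that $f$ is $C^2$ and $\max|\nabla f|<L$. There is a constant $C$ such that, with probability tending to one, every $(X',f')\in\widehat{\mathcal C}_n$ admits a diffeomorphism $\pi\colon X'\to X$ and a function
\[
g\in\Orc_f\bigl((1+C/\log n)\,v_n\bigr)\qquad\text{with}\qquad\|f'\circ\pi^{-1}-g\|_\infty\le Cr_n^2 .
\]
In particular, $d_I(\F_{(X',f')},\F_{(X,g)})\le Cr_n^2$.
\item Suppose that $P\le\bar a\vol$. Let $\mathcal C_n$ be any honest regions, let $0<\sigma<1$, and let $g_n\in\Orc_f(\sigma v_n)$. Then
\[
\liminf_{n\to\infty}\Prob\bigl((X,g_n)\in\mathcal C_n\bigr)\ge\alpha^{\sigma\bar a/a}\,\bigl(1-\alpha^{1-\sigma}\bigr)>0 .
\]
\end{enumerate}
\end{thm}

\begin{proof}[Proof of honesty]
Condition on the first $n_0$ observations. Put $\Delta(x)=\dist((x,f(x)),\widehat K)$ and $u=av_{n'}$. If $u\ge1$ there is nothing to prove, since $a\vol(X)\le1$. Otherwise, let $\eta_*$ be the least $\eta\ge0$ with $P(\Delta>\eta)\le u$. Then $P(\Delta\ge\eta_*)\ge u$, so
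\[
\Prob(\widehat\eta<\eta_*)\le(1-u)^{n'}\le e^{-n'u}=\alpha .
\]
If $\widehat\eta\ge\eta_*$, then $a\vol\{\Delta>\widehat\eta\}\le P(\Delta>\eta_*)\le u$, which says that $(X,f)\in\widehat{\mathcal C}_n$.
\end{proof}

\begin{proof}[Proof of part (1)]
Write $r=r_n$ and $L_0=\max|\nabla f|$, and let $n$ be large. Constants may depend on $(X,f)$ and on the parameters of the model, but not on $(X',f')$.

\emph{Step 1: the training sample is $o(r)$-dense.}
Let $\delta=r(\log n)^{-1/(2d)}$, so that $n_0\delta^d\ge\log^{3/2}n$. By (R4), $X$ is covered by $O(\delta^{-d})$ balls of radius $\delta/2$ centred on $X$, each of probability at least $a\kappa_d(\delta/2)^d$. By the union bound, with probability tending to one, every point of $X$ is within $\delta$ of one of $X_1,\dots,X_{n_0}$. The rest of the proof is deterministic on this event.

\emph{Step 2: the tube has thickness $O(r^2)$.}
The function $F=f\circ\pi_X$ is $C^2$ on the closed $\tau/2$-neighbourhood of $X$. Let $(x,t)=\sum_{i\in J}\theta_iZ_i$ be a point of $\widehat K$. Then $\dist(x,X)\le r$. Expand each $F(X_i)$ around $x$. The linear terms cancel in the convex combination, so
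\begin{equation}\label{eq:hull}
|t-F(x)|\le Cr^2 .
\end{equation}

Conversely, let $x\in X$. Take a regular simplex $\xi_0,\dots,\xi_d$ in $T_xX$, centred at $0$, with $|\xi_j|=r/4$. Choose training points $x_j$ within $\delta$ of $\exp_x(\xi_j)$. They lie within $r/2$ of $x$. By (R2), the tangential part of $x_j-x$ is $\xi_j+o(r)$, so the convex hull of these tangential parts contains $0$. Hence there is a convex combination $\tilde x$ of the $x_j$ such that $\tilde x-x$ is normal to $X$ at $x$. By (R1), $|\tilde x-x|\le r^2/(2\tau)$. The corresponding point $(\tilde x,t)\in\widehat K$ satisfies \eqref{eq:hull}, so it is within $Cr^2$ of $(x,f(x))$.

It follows that $\widehat\eta\le Cr^2$. Thus there is a constant $C_1$ such that, with $\eta=C_1r^2$,
\begin{equation}\label{eq:tube}
(x,t)\in\widehat T\quad\Longrightarrow\quad\dist(x,X)\le2r\ \text{ and }\ |t-F(x)|\le\eta .
\end{equation}

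\emph{Step 3: transfer to $X$.}
Let $(X',f')\in\widehat{\mathcal C}_n$. Since $\kappa_dr^d>v_{n'}$, (R4) shows that every point of $X'$ is within $r$ of some $x\in X'$ with $(x,f'(x))\in\widehat T$. By \eqref{eq:tube}, $X'$ lies within $3r$ of $X$. By Lemma~\ref{lem:nearby}, $\pi=\pi_X|_{X'}$ is a diffeomorphism that changes lengths and volumes by a factor $1+O(r)$. So $g_0=f'\circ\pi^{-1}$ is $L'$-Lipschitz with $L'=(1+Cr)L$. Using \eqref{eq:tube} again,
\begin{equation}\label{eq:bad}
\vol\{|g_0-f|>\eta\}\le(1+Cr)\,v_{n'}\le(1+C/\log n)\,v_n .
\end{equation}

\emph{Step 4: correction to a member of $\Orc_f$.}
Set
\[
g_1=\min\bigl\{\max\{f,\ g_0-\eta\},\ g_0+\eta\bigr\}.
\]
This function is $L'$-Lipschitz and within $\eta$ of $g_0$. It differs from $f$ exactly on the set in \eqref{eq:bad}. That set is too small to contain a geodesic ball of radius $r$, so $\|g_1-f\|_\infty\le2L'r$. Finally, put
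\[
g=(1-\theta)g_1+\theta f,\qquad\theta=\frac{L'-L}{L'-L_0}=O(r).
\]
The Lipschitz constant of $g$ is at most $(1-\theta)L'+\theta L_0=L$. Moreover, $\{g\ne f\}=\{g_1\ne f\}$ and $\|g-g_0\|_\infty\le\eta+2\theta L'r=O(r^2)$.
\end{proof}

\subsection{What no honest region can exclude}

\begin{lem}\label{lem:lower}
Let $(X,f,P)$ be in the model, with $P\le\bar a\vol$, and let $\mathcal C_n$ be honest. Let $g_1,\dots,g_M\in\Orc_f(v)$, where $\bar av<1$, and suppose that the sets $A_j=\{g_j\ne f\}$ are pairwise disjoint. Put
\[
\beta=\alpha\,(1-av)^{-n},\qquad\chi=(1-\bar av)^n .
\]
Then $\mathcal C_n$ contains at least one of the pairs $(X,g_j)$ with probability at least
\[
\max\bigl\{\chi(1-\beta),\ 1-\beta-(M\chi)^{-1/2}\bigr\}.
\]
\end{lem}

\begin{proof}
Let $E$ be the event that $\mathcal C_n$ contains none of these pairs. Let $\Omega_j$ be the event that no sample point lies in $A_j$, so that $\Prob(\Omega_j)\ge\chi$. Define
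\[
P_j=a\vol|_{A_j}+\frac{1-a\vol(A_j)}{1-P(A_j)}\;P|_{X\setminus A_j}.
\]
The fraction is at least $1$, so $(X,g_j,P_j)$ belongs to the model. Conditionally on $\Omega_j$, the data have the same law under $(X,g_j,P_j)$ as under $(X,f,P)$. Honesty at $(X,g_j,P_j)$ therefore gives
\[
\alpha\ge(1-a\vol(A_j))^n\;\Prob(E\mid\Omega_j),
\]
and hence $\Prob(E\mid\Omega_j)\le\beta$. This proves the first bound.

For the second, let $W=M^{-1}\sum_j\mathbf 1_{\Omega_j}/\Prob(\Omega_j)$, which has mean $1$. For $i\ne j$, disjointness gives
\[
\Prob(\Omega_i\cap\Omega_j)=\bigl(1-P(A_i)-P(A_j)\bigr)^n\le\Prob(\Omega_i)\,\Prob(\Omega_j).
\]
So $\operatorname{Var}W\le1/(M\chi)$, and
\[
\Prob(E)\le\mathbb E[\mathbf 1_EW]+\mathbb E|W-1|\le\beta+(M\chi)^{-1/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(2)]
Apply Lemma~\ref{lem:lower} with $M=1$ and $v=\sigma v_n$. Then $\beta\to\alpha^{1-\sigma}$ and $\chi\to\alpha^{\sigma\bar a/a}$.
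\end{proof}

\subsection{Exact margins}

We now combine Theorems~\ref{thm:shape} and~\ref{thm:main}. The result concerns the endpoints of bars in every degree and, by Lemma~\ref{lem:reeb}, the vertices of the Reeb graph.

\begin{thm}[Optimal margins]\label{thm:margins}
Let $(X,f,P)$ be in the model. Suppose that $f$ is generic, that $\max|\nabla f|<L$, and that $P$ has a bounded density. For a pair $(X',f')$, consider the ratios
\[
\frac{d_I(\F_{(X',f')},\F_{(X,f)})}{L\,(v_n/\omega_d)^{1/d}},\qquad
\frac{h_p(f')-f(p)}{\eps_p^+(v_n)},\qquad
\frac{f(p)-h_p(f')}{\eps_p^-(v_n)}.
\]
In the second ratio, $p$ is any critical point that is not a local minimum. In the third, it is any critical point that is not a local maximum.
\begin{enumerate}
\item Let $\sigma>1$. With probability tending to one, all these ratios are defined and at most $\sigma$ for every member of $\widehat{\mathcal C}_n$.
\item Let $0<\sigma<1$, fix one of the ratios, and let $\mathcal C_n$ be any honest regions. With probability at least $1-\alpha^{1-\sigma}-o(1)$, the region $\mathcal C_n$ has a member for which this ratio is at least $\sigma$.
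\end{enumerate}
\end{thm}

\begin{proof}
(1) Take $\pi$ and $g$ from Theorem~\ref{thm:main}(1). By Theorem~\ref{thm:shape}, both $g$ and $f'\circ\pi^{-1}$ are close for large $n$, and the ratios for $(X,g)$ are at most $1+o(1)$. By \eqref{eq:dI} and \eqref{eq:hlip}, passing from $(X,g)$ to $(X',f')$ changes each numerator by at most $Cr_n^2$. Each denominator is at least a constant times $n^{-2/(d+1)}$, and $r_n^2=o(n^{-2/(d+1)})$.

(2) Consider the second ratio, so that $k\ge1$. Fix $M$ and apply Lemma~\ref{lem:wall} with $\eps=\sigma\eps_p^+(v_n)$. It gives $M$ functions for which the ratio is at least $\sigma$. They differ from $f$ on disjoint sets of volume at most $(1+o(1))\sigma^{(d+k)/2}v_n$, which is less than $\sigma v_n$ for large $n$. By Lemma~\ref{lem:lower}, the region contains one of them with probability at least
\[
1-\alpha^{1-\sigma}-\bigl(M\alpha^{\sigma\bar a/a}\bigr)^{-1/2}-o(1).
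\]
Since $M$ is arbitrary, the claim follows. The third ratio is treated by passing to $-f$. For the first, use the functions constructed at the global maximum, together with \eqref{eq:dI}.
\end{proof}

For example, let $p$ be a saddle on a surface, with Hessian eigenvalues $\lambda$ and $-\mu$. The optimal margins above and below $f(p)$ are
\[
\Bigl(\frac{3L\sqrt{\lambda}\,\log(1/\alpha)}{8\sqrt2\,an}\Bigr)^{2/3}
\qquad\text{and}\qquad
\Bigl(\frac{3L\sqrt{\mu}\,\log(1/\alpha)}{8\sqrt2\,an}\Bigr)^{2/3}.
\]

\begin{rem}
The lower bound in Theorem~\ref{thm:margins} applies to a procedure that knows $X$ and bounds one critical value on one side. By Remark~\ref{rem:morse}, it also applies to procedures that are honest only over Morse filters. The upper bound holds for all critical values and both sides simultaneously. So there is no first-order price for multiplicity.

Two margins are left out of the theorem: above a local minimum and below a local maximum. For $\widehat{\mathcal C}_n$, the same proof shows that they are $O(r_n^2)$. By Theorems~\ref{thm:shape} and~\ref{thm:main}(2), this is within a power of $\log n$ of the best possible order.
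\end{rem}

\section{A gap test under \texorpdfstring{$(a,b)$}{(a,b)}-standard assumptions}\label{sec:gap}

To show that a branch is real, one has to show that two groups of sample points lie in different components of a slab $f^{-1}(I)$. This amounts to excluding tunnels. It can be done explicitly, and with no manifold structure.

In this section $(X,\rho)$ is a compact metric space and $f$ is $L$-Lipschitz for $\rho$. For a subset of $\R^m$, the metric may be the Euclidean one, and no assumption is made on the reach. The measure $P$ is $(a_0,b)$-standard, with $b\ge1$:
\[
P(B(x,r))\ge\min\{1,a_0r^b\}\qquad\text{for all $x\in X$ and $r>0$.}
\]
Balls are open. Fix $\eps>0$ and an integer $q\ge1$ with $qa_0\eps^b\le1$, and put $w=(4q+2)\eps$. For an open interval $I$, let $\mathsf G(I)$ be the graph whose vertices are the sample points with values in $I^{2L\eps}$, two of them being adjacent if their distance is at most $w$.

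\begin{thm}[Gap test]\label{thm:gap}
With probability at least
\[
1-\frac{2^b(4q+1)^2}{a_0\eps^b}\,\exp\bigl(-n\,q\,a_0\eps^b\bigr),
\]
the following holds for all open intervals $I$ simultaneously. Sample points of $f^{-1}(I)$ that lie in different components of $\mathsf G(I)$ lie in different path components of $f^{-1}(I)$.
\end{thm}

For $q=1$ this is essentially the usual covering-radius bound. The gain comes from the factor $q$ in the exponent.

\begin{proof}
Let $\mathcal N$ be a maximal $\eps$-separated subset of $X$. It has at most $2^b/(a_0\eps^b)$ points. Consider the sets
\[
E(z,J)=B(z,2q\eps)\cap f^{-1}(J),
\]
where $z\in\mathcal N$ and $J$ is an open interval with endpoints in $L\eps\Z\cup\{\pm\infty\}$. The values of $f$ on $B(z,2q\eps)$ lie in an open interval that contains at most $4q$ points of $L\eps\Z$. So each $z$ gives at most $(4q+1)^2$ distinct nonempty sets. By the union bound, with the stated probability, every $E(z,J)$ of measure at least $qa_0\eps^b$ contains a sample point. Assume that this event holds.

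Suppose that two sample points are joined by a path in $f^{-1}(I)$. If their distance is at most $w$, they are adjacent in $\mathsf G(I)$. Otherwise, let $x$ be any point of the path. One of the endpoints is at distance more than $w/2$ from $x$. By continuity, the path contains points $x_0,\dots,x_{q-1}$ with $\rho(x,x_j)=2j\eps$.

Choose $z\in\mathcal N$ with $\rho(x,z)<\eps$, and choose $J$ as above with $I^{L\eps}\subseteq J\subseteq I^{2L\eps}$. The $q$ balls $B(x_j,\eps)$ are disjoint and contained in $E(z,J)$. Hence $E(z,J)$ contains a sample point. This point is a vertex of $\mathsf G(I)$ at distance less than $(2q+1)\eps=w/2$ from $x$.

So the open balls of radius $w/2$ around the vertices of $\mathsf G(I)$ cover the path. Two such balls that meet have adjacent centres. Since the path is connected, its endpoints lie in the same component of $\mathsf G(I)$.
\end{proof}

To describe the power of the test, we use the following condition.
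\begin{itemize}
\item[(S)] There are $K,\ell_0>0$ such that any two points at distance $\ell\le\ell_0$ are joined by a path on which $f$ stays within $K\ell^2$ of the interval between their values.
\end{itemize}
Condition (S) holds for $C^2$ filters on closed manifolds, as one sees by following a minimizing geodesic. It also holds for height functions on compact sets of positive reach. In that case a short segment of length $\ell$ with endpoints in the set stays within $O(\ell^2)$ of the set \cite{ALS13}, and can be projected onto it.

\begin{cor}\label{cor:gap}
Take
\[
\eps=\Bigl(\frac{5\log n}{a_0n}\Bigr)^{\frac2{2b-1}},\qquad q=\lceil\eps^{-1/2}\rceil .
\]
For every $L$-Lipschitz filter, the conclusion of Theorem~\ref{thm:gap} fails with probability $O(1/n)$. If (S) holds and $n$ is large, then for every $I$ the graph $\mathsf G(I)$ separates any two sample points of $f^{-1}(I)$ that lie in different path components of
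\[
f^{-1}\bigl(I^{(2L+100K)\eps}\bigr).
\]
\end{cor}

\begin{proof}
We have $nqa_0\eps^b\ge5\log n$. The factor in front of the exponential is $O(\eps^{-b-1})$, which is $O(n^4)$ because $b\ge1$. This proves the first claim. For large $n$, we have $w\le10\sqrt\eps\le\ell_0$. By (S), the endpoints of each edge of $\mathsf G(I)$ are then joined by a path in $f^{-1}(I^{2L\eps+Kw^2})$. This proves the second claim.
\end{proof}

For $b=d$, the exponent $2/(2d-1)$ matches the lower bound of Theorem~\ref{thm:margins} for the margin below a merge.

\begin{rem}[Unknown constants]
Take $\eps=(\log^2n/n)^{2/(2b-1)}$ and $q=\lceil\eps^{-1/2}\rceil$, and use $\log n$ in place of $L$. For each fixed Lipschitz filter and each $a_0>0$, the failure probability in Theorem~\ref{thm:gap} tends to zero. Under (S), the resolution is $O(\eps\log n)$. This version needs only $b$. It is still finer, by a power of $n$, than the covering-radius bound with all constants known.
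\end{rem}

\section{Conclusions and future development}

For a Lipschitz filter sampled without noise, the accuracy of honest inference at a smooth filter is governed by the volume $\log(1/\alpha)/(an)$. A statement about the Reeb graph can be certified when falsifying it would require changing the filter on a larger set, with a second-order margin to spare. It cannot be reliably certified when a smaller set suffices. At a Morse filter, the cheapest changes are cones, tunnels and walls, and their volumes give the optimal margins.

Three limitations suggest further work. First, $\widehat{\mathcal C}_n$ is given by a membership criterion. We have not given an efficient algorithm for its margins, and the explicit test of Section~\ref{sec:gap} handles only separation, with a logarithmic loss. Second, coverage holds for every sample size, but the optimality statements are asymptotic. The term $r_n^2$ may dominate in moderate samples, especially in high dimension. The proof of honesty allows $\widehat K$ to be replaced by any other predictor, and the best choice should be studied numerically. Third, our lower bounds treat the filter as unknown away from the sample. If it is known on all of $\R^m$, the uncertainty lies only in $X$, and the optimal region is a separate question.

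\appendix

\section{Comparison with \texorpdfstring{\cite{PCC26}}{[PCC26]} and other stability bounds}\label{sec:comparison}

Under the $(a_0,d)$-standard assumption, the intrinsic region of \cite[Section~5.1]{PCC26} is an interleaving ball of radius $L\delta$, where $\delta$ solves
\[
\frac{4^d}{a_0\delta^d}\exp\bigl(-a_0(\delta/2)^dn\bigr)=\alpha .
\]
Thus $L\delta\sim2L(\log n/(a_0n))^{1/d}$. An interleaving ball contains the vertical translates of its centre by up to its radius, so it allows every vertex to move by this amount.

One might hope to reach the margins of Theorem~\ref{thm:margins} with a sharper stability theorem, a different estimator or a better estimate of $\delta$. But the covering radius does not depend on the filter. Whenever the bound on it is correct, a region derived from a deterministic theorem must contain every pair $(X,g)$ in which $g$ is $L$-Lipschitz and agrees with $f$ on the sample. The next result shows that this already forces margins of order at least $n^{-1/d}$.

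\begin{prop}\label{prop:barrier}
Under the assumptions of Theorem~\ref{thm:margins}, let $p$ have index $k\ge1$. There is $\kappa>0$ such that, with probability tending to one, some close $L$-Lipschitz function $g$ agrees with $f$ on the sample and satisfies
\[
h_p(g)\ge f(p)+\kappa\,n^{-1/d}.
\]
If $k\le d-1$, the same holds with $h_p(g)\le f(p)-\kappa\,n^{-1/d}$.
\end{prop}

\begin{proof}
By symmetry, it suffices to prove the first statement. Let $S_n=\{X_1,\dots,X_n\}$, and put
\[
\eps=\kappa n^{-1/d},\qquad\varrho=\frac{2\eps}{L-L_0},\qquad
g=f+\min\bigl\{2\eps,\ (L-L_0)\,d_X(\cdot,S_n)\bigr\}.
\]
The function $g$ is $L$-Lipschitz, agrees with $f$ on $S_n$, and is close for large $n$. Call the components of $\{d_X(\cdot,S_n)\le\varrho\}$ \emph{islands}. Outside the islands and on their boundaries, $g=f+2\eps$.

The expected number of sequences of $j+1$ distinct sample points with consecutive distances at most $2\varrho$ is at most $n(Cn\varrho^d)^j$. For small $\kappa$, this is at most $ne^{-j}$. Take $j=\lceil2\log n\rceil$. Then, with probability tending to one, every island has diameter $O(\eps\log n)$.

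Let $c=f(p)$ and $t=c+\eps$. On the disk $U_0$ we have $f\ge c$. So every point of $g^t\cap U_0$ lies in an island. It also satisfies $f\le c+\eps$, and hence lies within $O(\sqrt\eps)$ of $p$. Let $Y$ be the union of the islands that meet $g^t\cap U_0$. Since $|\nabla f|=O(\sqrt\eps)$ at this distance from $p$, we have on $Y$
\[
f\ge c-O(\eps^{3/2}\log n)>c-\eps .
\]
Thus $g>t$ on the boundary of $Y$, and $g^t\cap Y$ is open and closed in $g^t$. It is also disjoint from $X_-$, so
\[
H_k(g^t,X_-)=H_k(g^t\cap Y)\oplus H_k(g^t\setminus Y,X_-).
\]
The map $\varphi_t$ vanishes on the first summand, because $k\ge1$ and $Y$ lies in a coordinate ball inside $X_+$. It vanishes on the second by Lemma~\ref{lem:minmax}(2), because $g^t\setminus Y$ misses $U_0$. By Lemma~\ref{lem:minmax}(1), $h_p(g)\ge t$.
\end{proof}

The function in this proof is built from the sample. A filter chosen in advance is very unlikely to fit the sample in this way, and a confidence region is allowed to ignore that possibility.

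\end{document}
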